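\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\ot}{\widetilde{O}}
\newcommand{\tht}{\widetilde{\Theta}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Listing $L$ Light Edges in Polynomially Many Rounds\\
of the Congested Clique takes $\tht(n\sqrt{L})$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum spanning tree (MST) algorithms of Pemmaraju and Sardeshmukh (2016) for the
Congested Clique rest on a filtering step: given a forest $F$, the nodes identify the
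$F$-light edges of the input graph. Their filter is designed for forests obtained by random
sampling, and its message budget is nearly linear in the bound on the number of light edges.

We show that no such filter exists for general forests, and we determine the true cost. Listing
the light edges of an $n$-node graph, given that there are at most $L$ of them, requires
$\Omega(n\sqrt{L}/\log n)$ messages in the worst case, for every $L$ between a large constant
and $n^2$. The bound holds for all Monte Carlo algorithms that run in polynomially many rounds,
even with shared randomness and with all IDs known to all nodes. An $O(1)$-round algorithm
with $O(n\sqrt{L}\log n)$ messages nearly matches it. As an application, finding a minimum cut
of a simple graph in polynomially many rounds, with each node learning its incident cut edges,
takes $\tht(n^{3/2})$ messages. For MST under the same output convention, $\ot(n)$ messages are
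known to suffice.

The lower bound combines (i) replacing $\Theta(\sqrt{L})$ random nodes by a fixed script, which
turns the edges to these nodes into private random bits, and (ii) a switching argument, in which
these bits hide additional light edges from the entire transcript.
\end{abstract}

\section{Introduction}

In the \emph{Congested Clique}, $n$ nodes communicate in synchronous rounds, and in each round
every node may send a separate $O(\log n)$-bit message to every other node. The nodes are also
the vertices of an input graph, and each of them initially sees only its own edges. The round
complexity of the \emph{minimum spanning tree (MST)} problem in this model has fallen from
$O(\log\log n)$~\cite{Lotker} through $O(\log\log\log n)$~\cite{Hegeman} and
$O(\log^* n)$~\cite{GP} to a constant~\cite{JN,NowickiDet}.

Pemmaraju and Sardeshmukh~\cite{PS} asked how few messages such a fast algorithm needs. For
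$m$-edge graphs they give an algorithm with message bound $\ot(\sqrt{mn})$, and a recursive
version with bound $\ot(n^{1+\eps}/\eps)$.\footnote{The notations $\ot$ and $\tht$ suppress
factors polylogarithmic in $n$.} Following Karger, Klein, and Tarjan~\cite{KKT}, they sample the
edges with probability $p$, compute the minimum spanning forest $F$ of the sample, and keep only
the \emph{$F$-light} edges, of which there are about $n/p$ at most. Their central subroutine is
a filter that finds these edges with $\ot(n/p)$ messages. They motivate it by the goal of making
the communication proportional to the number of light edges, and they pursue this goal through
special properties of sampled forests.

It is natural to hope that no special properties are needed. Linear sketches detect a single
light edge with $\ot(n)$ messages, and a vector with $L$ non-zero entries can be recovered from
$O(L)$ linear measurements. Can $L$ light edges always be listed with $\ot(n+L)$ messages?

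\paragraph{Our Contributions.}
The answer is no, and the right bound is $n\sqrt L$. All lower bounds below apply to randomized
algorithms that succeed with probability $1/2$ within polynomially many rounds. No restriction
is placed on how an algorithm computes with IDs or weights.
\begin{itemize}
\item Let $2n\le m\le n^2$, and let $L$ lie between a large constant and $m$. On graphs with at
most $m$ edges and at most $L$ light edges, listing the light edges requires
$\Omega(\sqrt{mL}/\log n)$ messages (Theorem~\ref{thm:lower}). With no restriction on $m$, this
is $\Omega(n\sqrt L/\log n)$. The bound persists if the filter may also let through heavy edges,
up to a small constant times $\sqrt{mL}/\log n$ edges in total.
\item For every forest with at most $L$ light edges, $O(1)$ rounds and $O(n\sqrt L\log n)$
messages suffice with high probability (w.h.p.), meaning probability at least $1-1/n$
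(Theorem~\ref{thm:upper}). So in the worst case, polynomially many rounds save at most a factor
$O(\log^2 n)$ over a constant number of rounds.
\item Sampled forests are provably easier. When edges are sampled independently,
$O(n\log^2 n/p)$ messages and $O(\log n)$ rounds suffice w.h.p.\ (Theorem~\ref{thm:sampled}).
Up to logarithmic factors this is the message bound stated in~\cite{PS}. We include a proof
because one lemma used there needs correction (see the Remark in Section~\ref{sec:overview}).
\end{itemize}
Our bounds are tight, up to logarithmic factors, as functions of $n$ and $L$. When $m$ is much
smaller than $n^2$, a gap remains between $\sqrt{mL}$ and $n\sqrt L$.

\paragraph{Applications.}
An unfavorable forest with only $n$ light edges already exhausts, up to logarithmic factors, the
whole $\ot(\sqrt{mn})$ budget of the first algorithm in~\cite{PS}. On dense graphs that
algorithm allows for about $n^{3/2}$ light edges, and for a general forest this many light edges
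cost $\tht(n^{7/4})$ messages. Thus the count provided by the sampling lemma of~\cite{KKT} is
not enough to obtain their result.

Our hard instances ask only for the edges that cross a given cut, and so the bound extends
beyond MST. Finding a minimum cut of a simple unweighted graph in polynomially many rounds takes
$\tht(n^{3/2})$ messages, if every node must learn which of its edges are in the cut
(Theorem~\ref{thm:mincut}). This is the output convention that is standard for MST. We claim no
lower bound for computing only the value of the cut or its two sides.

\subsection{Technical Preliminaries}

\paragraph{Model.}
We work in the KT1 version of the Congested Clique. The IDs are $1,\dots,n$, and each node knows
the other endpoint and the weight of each of its edges. Weights are distinct and have
$O(\log n)$ bits. Our algorithms use private randomness, while our lower bounds allow shared
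randomness. The constants in the lower bounds may depend on the constant in the message size and
on the degree of the polynomial that bounds the number of rounds. Some bound on the rounds is
necessary: with exponentially many rounds, a node can encode its whole input in the time at
which it sends one message. Throughout, $n$ is sufficiently large.

\paragraph{Light edges.}
For a forest $F$ in $G=(V,E,w)$, let $w_F(u,v)$ be the largest weight on the path from $u$ to
$v$ in $F$, or $\infty$ if there is no such path. We call $\{u,v\}\in E$ \emph{light} if
$w(u,v)<w_F(u,v)$. These are the $F$-light edges of~\cite{KKT}, apart from the edges of $F$
itself. In the \emph{listing problem}, each node knows its edges in $G$ and in $F$, together
with an upper bound $L$ on the number of light edges. It must output its incident light edges.

\paragraph{Events that share variables.}
We use the following case of the generalized H\"older inequality.
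\begin{theorem}[Finner~\cite{Finner}]\label{thm:finner}
Let each of the events $A_1,\dots,A_r$ be determined by a subset of a family of independent
random variables, and let every variable belong to at most two of these subsets. Then
$\Pr(A_1\cap\dots\cap A_r)\le\prod_i\Pr(A_i)^{1/2}$.
\end{theorem}

\paragraph{Routing.}
One node can gather $k$ messages held by other nodes in $O(1+k/n)$ rounds with $O(n+k)$
messages. It can also deliver $k\le n$ messages to all nodes in two rounds with $O(nk)$
messages~\cite[Theorems 4.2 and 4.3]{PS}. In our algorithms node $1$ first gathers $F$ and hands
its $i$th edge to node $i$. From then on, any set of nodes can \emph{download} $F$ in two
rounds, at a cost of $O(n)$ messages each.

\subsection{Overview of the Lower Bound}\label{sec:overview}

We color the nodes randomly with two colors, put a dense random graph on each color class, and
add about $L$ random edges between the classes. The forest is chosen so that exactly these
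\emph{crossing} edges are light. A node knows its own color but not the colors of its neighbors.
Three natural approaches fail on this input.
\begin{itemize}
\item Splitting the nodes between two parties gives at most $\ot(n)$, because the parties can
exchange $F$.
\item Measuring the entropy of the output gives at most $\ot(L)$.
\item An additional crossing edge does not go unnoticed. If all nodes of one class send the sum
modulo $2$ of hashes of their edges, then the internal edges cancel. So $O(n)$ messages suffice
to check whether a list of crossing edges is complete.
\end{itemize}
The third obstacle arises because each edge is known to both of its endpoints. Suppose that a
typical node communicates $k\ll\sqrt L$ bits. We proceed as follows.
\begin{description}
\item[Scripting a few nodes.]
We choose a random set $T$ of $t=\Theta(\sqrt L)$ nodes and guess everything that they send.
This costs a factor $2^{O(tk)}$ in probability. Once $T$ follows a fixed script, an edge between
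a node $u\notin T$ and $T$ affects only $u$. Thus $u$ has about $t/2$ private random bits, and
it does not know which of its edges they are.
\item[Hiding edges with private bits.]
Since $t\gg k$, node $u$ can usually compensate for a new edge by changing its private bits, in
such a way that it sends exactly the same messages. A constant fraction of all potential
crossing edges can be hidden in this way at both endpoints. By counting, a scripted run is then
at least twice as likely to miss $j+1$ crossing edges as to miss $j$, up to a tiny error, for
all $j$ up to $\Omega(L)$. It therefore succeeds with probability $2^{-\Omega(L)}$.
\end{description}
Comparing the two exponents gives $tk=\Omega(L)$, that is, $k=\Omega(\sqrt L)$.

\paragraph{Remark:}
Lemma 3.2 of~\cite{PS} asserts that w.h.p.\ every Bor\r{u}vka component of the sampled forest
has $O(\log^3 n/p)$ outgoing edges that are no heavier than its lightest outgoing forest edge,
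whose weight is taken to be $\infty$ if there is none. The proof treats the component as fixed,
although it depends on the sample, and the statement fails even under independent sampling. Let
$G$ consist of a star and a disjoint clique on $n/2$ nodes each, and let
$p=\sqrt{n/m}=\Theta(n^{-1/2})$. The final component of the center of the star then has
$\Theta(n)$ such edges. This example refutes only the lemma, since these edges are also found
from the leaves. Lemma~\ref{lem:blocks} below is a valid component-wise bound, and none of our
results relies on Lemma 3.2 of~\cite{PS}.

\subsection{Related Work}

Awerbuch et al.~\cite{AGPV} proved an $\Omega(m)$ message bound for comparison-based broadcast in
KT1 networks. Linear sketches~\cite{AGM} evade such bounds and give MST algorithms with $\ot(n)$
messages~\cite{Hegeman,KingKT}. Trade-offs between rounds and messages for MST in KT1 networks
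appear in~\cite{GmyrP,IKM}. Nowicki~\cite{NowickiNCC} adapted the filter of~\cite{PS} to the
Node Congested Clique. Dufoulon et al.~\cite{DPPPR} prove KT1 message lower bounds for graph
optimization problems in the \textsc{Congest} model.

The closest lower bound in our model that we know of is due to Robinson~\cite{Robinson}. For
each constant $r\ge2$, he shows that constructing a sufficiently sparse $(2r-1)$-spanner in
polynomially many rounds takes $\widetilde\Omega(n^{1+1/(2r)})$ bits. His proof measures what
the nodes must learn about the edges that they output. Our bound can exceed the size of the
output by a polynomial factor, for instance by about $\sqrt n$ when $L=n$. We know of no earlier
lower bound for listing light edges or cut edges that is polynomially larger than $n+L$.

Several of our ingredients have precedents. Lower bounds for one-round
sketching~\cite{NelsonYu,RobinsonTan} handle shared edges by means of a small set of nodes whose
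messages can be discarded or enumerated. There the set is built into the graph, and every
message has bounded length. Our set $T$ exists only in the analysis, which lets us handle
interaction and a bound on only the total communication. Lemma~\ref{lem:local} was suggested by
the ``pinning'' arguments of Montanari~\cite{Montanari} and of Raghavendra and Tan~\cite{RT}.
Lemma~\ref{lem:switch} is an instance of the switching method for random graphs~\cite{MW}. Our
algorithm uses the Bor\r{u}vka characterization of light edges from~\cite{PS}, and its hashing
of nodes into $O(\sqrt L)$ groups is a tensor-product sketch of the kind studied by Dasarathy et
al.~\cite{DSBN}. Our minimum cut algorithm follows the outline of Rubinstein, Schramm, and
Weinberg~\cite{RSW}.

\section{Message Lower Bounds}\label{sec:bounds}

All of our lower bounds come from one input distribution.

\begin{definition}[Planted cut input]
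Let $N\le n$, $0<\Lambda\le N^2/2$, and $\rho=\Lambda/N^2$. Fix a set $U$ of $N$
\emph{ordinary} nodes, and call the other nodes \emph{auxiliary}. Choose a uniformly random
coloring $c\in\{0,1\}^U$. Independently for each pair of ordinary nodes, add an edge with
probability $1/2$ if their colors agree and with probability $\rho$ otherwise. Let $X$ be the
set of edges whose endpoints have different colors.

The input of $u\in U$ is its color $c_u$ and its \emph{row} $x_u\in\{0,1\}^{U\setminus\{u\}}$ of
the adjacency matrix. The input of every auxiliary node is the whole coloring $c$.
\end{definition}

The \emph{record} of a message consists of its round, sender, receiver, and content. The
\emph{transcript} $\pi$ of an execution is the set of its records, so $|\pi|$ is the number of
messages. Let $\beta\ge1$ be such that there are at most $2^\beta-1$ possible records. For
polynomially many rounds we can take $\beta=O(\log n)$.

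The next theorem says that even an observer who sees the coloring and all messages cannot
narrow down where the crossing edges are. We prove it in Section~\ref{sec:core}.

\begin{theorem}\label{thm:core}
There are absolute constants $0<\eps\le1/100$ and $\Lambda_0$ with the following property. Let
$\Lambda_0\le\Lambda\le N^2/2$ and $M=\eps N\sqrt\Lambda/\beta$. Run any randomized algorithm on
the planted cut input. Let $Y$ be a set of at most $N^2/100$ pairs of ordinary nodes that is
determined by $\pi$, $c$, and the random bits of the algorithm. Then
\[
\Pr\bigl(|\pi|\le M\ \text{ and }\ |X\setminus Y|\le\eps\Lambda\bigr)\le 1/10 .
\]
\end{theorem}

In the applications we take $Y=\emptyset$ whenever the stated rule for $Y$ is undefined or gives
too large a set. Also, $\E|X|\le\Lambda/4$, so $|X|\le\Lambda$ with probability at least $3/4$.

\subsection{Listing light edges}

We turn a planted cut input into a connected graph $G$ with a spanning tree $F$. Choose two
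auxiliary nodes $h_0$ and $h_1$. The tree $F$ joins each $u\in U$ to $h_{c_u}$, and it joins
$h_0$ to every other auxiliary node. The graph $G$ consists of $F$ and the random edges on $U$.
Fix distinct weights for all pairs in advance, so that $\{h_0,h_1\}$ is the heaviest pair, the
pairs inside $U$ come next, and all other pairs are lighter. Every node can compute its part of
$(G,F)$ from its input. The path in $F$ between two ordinary nodes uses $\{h_0,h_1\}$ exactly
when their colors differ. Hence the set of light edges is $X$.

\begin{theorem}\label{thm:lower}
For every polynomial bound on the number of rounds there are constants $L_0$ and $a>0$ such that
the following holds whenever $2n\le m\le n^2$ and $L_0\le L\le m$. No algorithm solves the
listing problem with probability at least $1/2$, within the round bound and
$a\sqrt{mL}/\log n$ messages, on all inputs with at most $m$ edges and at most $L$ light edges.
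The same is true if the algorithm may output any set of at most $a\sqrt{mL}/\log n$ edges that
contains the light edges.
\end{theorem}
\begin{proof}
Let $N=\lfloor\sqrt m/2\rfloor$ and $\Lambda=\delta L$, where $\delta\le1/500$ is a small
constant, and let $L_0=\Lambda_0/\delta$. Then $\rho\le5\delta$, and $G$ has at most
$N^2/2+n\le m$ edges. The quantity $M$ of Theorem~\ref{thm:core} is $\Omega(\sqrt{mL}/\log n)$.
Choose $a$ so that $a\sqrt{mL}/\log n\le M/4$, and suppose that an algorithm as in the statement
exists. With probability at least $3/8$, we have $|X|\le\Lambda$ and the algorithm succeeds with
at most $M/4$ messages.

Stop the algorithm at its round bound, and append $O(n)$ rounds in which each ordinary node
reports its output to $h_0$. Let $Y$ be the set of reported pairs of ordinary nodes. On the
event above, $X\subseteq Y$ and $|Y|\le\max\{\Lambda,M/4\}\le N^2/100$. We show that the reports
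take at most $M/2$ messages, which contradicts Theorem~\ref{thm:core}.

If the output has at most $M/4$ edges, one message per endpoint suffices. This proves the second
claim. It also proves the first claim when $\Lambda\le N$, because then
$\Lambda\le\sqrt{N\Lambda}=o(M)$.

Now let $\Lambda>N$. A node with $d_u$ light edges encodes them in
$O(\log N)+\log_2\binom{N}{d_u}$ bits. Since $\sum_u d_u\le2\Lambda$ and the function
$d\mapsto d\log(eN/d)$ is concave, the number of messages is
\[
O\Bigl(N+\frac{\Lambda\log(1/\rho)}{\log n}\Bigr)
=O(N)+O\bigl(\sqrt\rho\,\log(1/\rho)\bigr)\cdot\frac{N\sqrt\Lambda}{\log n}.
\]
The first term is $o(M)$. The second is at most $M/4$ if $\delta$ is small enough.
\end{proof}

The problem remains hard when each node outputs a single bit.

\begin{corollary}
If every node must decide whether it has an incident light edge, then success with probability
$1/2$ in polynomially many rounds requires $\Omega(n^{3/2}/\log n)$ messages. This holds even if
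there are at most $n$ light edges.
\end{corollary}
\begin{proof}
Take $N=n-2$ and $\Lambda=N/200$. Every ordinary node that answers yes notifies $h_0$, and $Y$
consists of all pairs that contain such a node. If $|X|\le\Lambda$ and the answers are correct,
then $X\subseteq Y$ and $|Y|\le2\Lambda N=N^2/100$. Apply Theorem~\ref{thm:core}.
\end{proof}

\subsection{Minimum cut}

The upper bound in this subsection uses Theorem~\ref{thm:upper} and the following known facts
about a connected simple unweighted graph with minimum cut value $\lambda$.
\begin{enumerate}
\item[(F1)] Remove $q$ maximal spanning forests from the graph, one after another. Their union
contains at least $\min\{q,k\}$ edges of every cut of value $k$~\cite{NI}. Each forest can be
computed with $\ot(n)$ messages in polylogarithmically many rounds, with polynomially small
error~\cite{Hegeman}.
\item[(F2)] If the edges are sampled independently with probability $p\ge C\ln n/\lambda$, for a
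large constant $C$, then with probability $1-O(n^{-2})$ every cut of value $k$ keeps between
$0.9pk$ and $1.1pk$ edges~\cite{Karger}.
\item[(F3)] The cuts of value at most $3\lambda/2$ with at least two nodes on each side together
contain $O(n)$ edges~\cite[Lemma 2.6]{RSW}.
\end{enumerate}

\begin{theorem}\label{thm:mincut}
Consider the problem of finding a minimum cut of a connected simple unweighted graph, where each
node must output its incident cut edges. Success with probability $1/2$ in polynomially many
rounds requires $\Omega(n^{3/2}/\log n)$ messages. The problem can be solved w.h.p.\ in
$\ot(\sqrt n)$ rounds with $\ot(n^{3/2})$ messages.
\end{theorem}
\begin{proof}
For the lower bound, take the graph $G$ above without its weights, with $N=n-2$ and
$\Lambda=N/100$. Let side $b$ consist of $h_b$ and the nodes of color $b$. By Chernoff bounds,
with probability $1-o(1)$ any two nodes on the same side have at least $N/20$ common neighbors.
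Every cut that splits a side then has at least $N/20$ edges. If also $|X|\le\Lambda$, then
$X\cup\{\{h_0,h_1\}\}$ is the unique minimum cut. Reporting it to $h_0$ takes $O(n)$ messages,
so Theorem~\ref{thm:core} applies.

For the upper bound, compute $q=\lceil\sqrt n\rceil$ forests as in (F1) and gather them at node
$1$. If their union has a cut of value less than $q$, then a minimum cut of the union is a
minimum cut of $G$ with the same edges, and node $1$ informs the endpoints.

Otherwise $\lambda\ge\sqrt n$. The smaller endpoint of each edge samples it with probability
$C\ln n/\sqrt n$, and node $1$ gathers the $\ot(n^{3/2})$ sampled edges. Let $\mathcal C$ be the
family of cuts with at least two nodes on each side whose value in the sample is at most $11/9$
times the minimum cut value of the sample. By (F2), every minimum cut of $G$ either isolates one
node or belongs to $\mathcal C$. Moreover, each cut in $\mathcal C$ has value at most
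$(11/9)^2\lambda<3\lambda/2$ in $G$.

Node $1$ groups two nodes together if no cut in $\mathcal C$ separates them. By (F3), only
$O(n)$ edges cross this partition, and Theorem~\ref{thm:upper} lists them with
$\ot(n^{3/2})$ messages. Node $1$ gathers these edges and all degrees, and selects a minimum cut.
It then informs the endpoints of the cut edges. If the cut isolates one node, it informs that
node, which tells its neighbors.
\end{proof}

\section{Hardness of Locating the Crossing Edges}\label{sec:core}

In this section we prove Theorem~\ref{thm:core}. We choose $\eps$ sufficiently small and then
$\Lambda_0$ sufficiently large. By averaging we may fix the random bits of the algorithm. The
messages that a node sends in a round are then a function of its input and of the messages that
it has received. We extend this function to all message histories, and the rule for $Y$ to all
transcripts, in an arbitrary way that keeps $|Y|\le N^2/100$.

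\paragraph{Views.}
The \emph{view} $\pi_u$ is the set of records in $\pi$ that $u$ sends or receives. An input of
$u$ is \emph{consistent} with a view if $u$, when given this input and the incoming records of
the view, sends exactly its outgoing records. For $u\in U$, let $R(u,b,\omega)$ be the set of
rows that, together with the color $b$, are consistent with the view $\omega$. This set depends
only on $u$, $b$, $\omega$, and the algorithm.

For every real $s\ge0$, there are at most $2^{\beta s}$ sets of at most $s$ records. Call a view
\emph{short} if it has at most $200M/N$ records. Then
\begin{equation}\label{eq:views}
\text{each node has at most }2^{200\eps\sqrt\Lambda}\text{ short views.}
\end{equation}
Every record lies in two views. So if $|\pi|\le M$, at most $N/100$ of the views $\pi_u$ are not
short.

\paragraph{Scripted runs.}
Let $t=\lfloor\sqrt\Lambda/100\rfloor$, so that $\sqrt\Lambda/200\le t\le N/100$. Let $T$ be a
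uniformly random $t$-subset of $U$, independent of the input. A \emph{script} $\sigma$ is a set
of records with senders in $T$, containing at most one record for each round, sender, and
receiver. In the \emph{$\sigma$-run}, the nodes of $T$ send exactly $\sigma$, regardless of what
they know or receive, and all other nodes follow the algorithm. Induction on the rounds gives
two facts.
\begin{enumerate}
\item[(S1)] The $\sigma$-run has transcript $\pi$ if and only if the records of $\pi$ with
senders in $T$ form $\sigma$ and the input of every node $u\notin T$ is consistent with $\pi_u$.
\item[(S2)] If $\sigma$ is what $T$ sends in the real execution, then the $\sigma$-run on the
same input has the real transcript.
\end{enumerate}

\paragraph{Blocked and fragile nodes.}
Let $R$ be a set of rows of $u$, let $x$ be a row, and let $S$ be a set of coordinates. Write
$\alpha_R^S(x)$ for the probability that $x$ lies in $R$ after its coordinates in $S$ are
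replaced by independent uniform bits. If coordinate $v$ of $x$ is $0$, let $x+v$ be the row
obtained by setting it to $1$. For $u\in U\setminus T$, let $S_u=\{v\in T: c_v=c_u\}$.

\begin{definition}
Let $u\in U\setminus T$. A node $v\in U\setminus(T\cup\{u\})$ is \emph{blocked for $(u,R)$} if
it is not adjacent to $u$ and
\[
\alpha_R^{S_u}(x_u+v)<\tfrac1{16}\,\alpha_R^{S_u}(x_u).
\]
The node $u$ is \emph{fragile} if there is a short view $\omega$ such that, for
$R=R(u,c_u,\omega)$, we have $x_u\in R$ and at least $N/100$ nodes are blocked for $(u,R)$.
\end{definition}

Nodes of $T$ are never fragile. Whether $u$ is fragile depends only on $c$, $T$, and $x_u$. In
particular, it does not depend on a script.

\subsection{Analysis}

We first consider one node and one set of rows. Let $\gamma=1/48000$.

\begin{lemma}\label{lem:local}
Fix $u\in U$ and any set $R$ of rows of $u$. Conditioned on the value of $c_u$ and on
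$u\notin T$, the probability that $x_u\in R$ and at least $N/100$ nodes are blocked for $(u,R)$
is at most $4e^{-\gamma t}$.
\end{lemma}
\begin{proof}
Write $x=x_u$, and let $A$ be the event in question. List $T$ in a uniformly random order
$v_1,\dots,v_t$. Let $S(j)=\{v_i: i\le j,\ c_{v_i}=c_u\}$ and $\alpha_j=\alpha_R^{S(j)}$. Thus
$\alpha_0$ is the indicator of $R$, and $\alpha_t=\alpha_R^{S_u}$. If $x\in R$, then
$\alpha_j(x)>0$ for all $j$. For $0\le j<t$ define
\[
D_j=\bigl\{v\in U\setminus\{u,v_1,\dots,v_j\}:\ x(v)=0,\ \ \alpha_j(x+v)\le\alpha_j(x)/4\bigr\}.
\]
Call step $j$ a \emph{hit} if $v_{j+1}\in D_j$ and $c_{v_{j+1}}=c_u$, and let $Z$ be the number
of hits. We show that many blocked nodes make the sets $D_j$ large, that large sets $D_j$ cause
many hits, and that many hits are unlikely when $x\in R$.

\medskip\noindent\emph{Many blocked nodes make the sets $D_j$ large.}
Let $B$ be the event $\sum_{j<t}|D_j|\ge tN/200$. We claim that
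\begin{equation}\label{eq:one}
\Pr(A)\le2\Pr(x\in R\text{ and }B).
\end{equation}
Condition on $c$, on $v_1,\dots,v_t$, and on the coordinates of $x$ outside $S_u$. This
determines the set $D$ of blocked nodes and leaves $x$ uniform on a subcube $Q$. We may assume
that $|D|\ge N/100$ and that $Q$ meets $R$, since otherwise $A$ cannot occur.

Fix $v\in D$ and $j<t$. Neither $\alpha_j(x)$ nor $\alpha_j(x+v)$ depends on the coordinates in
$S(j)$, and averaging the indicator of $R$ over these coordinates gives $\alpha_j(x)$. Therefore
\[
\E\Bigl[\frac{\alpha_j(x+v)}{\alpha_j(x)}\Bigm| x\in R\Bigr]
=\frac{\E_{x\in Q}\bigl[\mathbf 1\{\alpha_j(x)>0\}\,\alpha_j(x+v)\bigr]}{\alpha_t(x)}
\le\frac{\alpha_t(x+v)}{\alpha_t(x)}<\frac1{16},
\]
where $\alpha_t(x)$ and $\alpha_t(x+v)$ are constant on $Q$. By Markov's inequality,
$\Pr(v\notin D_j\mid x\in R)\le1/4$. A second application shows that, given $x\in R$, with
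probability at least $1/2$ at least half of the $t|D|$ pairs $(j,v)$ satisfy $v\in D_j$. In that
case $B$ holds. This proves~\eqref{eq:one}, and we drop the conditioning.

\medskip\noindent\emph{Large sets $D_j$ cause many hits.}
Reveal $x$ first, and then reveal $v_1,v_2,\dots$ one at a time, each with its color. The set
$D_j$ is known before $v_{j+1}$ is revealed. Given $c_u$, the pairs $(c_v,x(v))$ are independent
over $v$. Hence an unrevealed node $v$ with $x(v)=0$ has color $c_u$ with probability
\[
\frac{1/4}{1/4+(1-\rho)/2}\ge\frac13 .
\]
So step $j$ is a hit with conditional probability at least $|D_j|/(3N)$. An indicator $I$ with
mean $\mu$ satisfies $\E[2^{-I}]=1-\mu/2\le e^{-\mu/2}$. Applying this at every step gives
$\E\bigl[2^{-Z}\exp\bigl(\sum_j|D_j|/(6N)\bigr)\bigr]\le1$, and consequently
\begin{equation}\label{eq:two}
\Pr(B\text{ and }Z\le t/2400)\le2^{t/2400}e^{-t/1200}\le e^{-t/2400}.
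\end{equation}

\medskip\noindent\emph{Many hits are unlikely when $x\in R$.}
Now condition only on $c$ and on $v_1,\dots,v_t$. Let $\mathcal G_j$ denote the coordinates of
$x$ outside $S(j)$. Suppose that $c_{v_{j+1}}=c_u$. Let $a_0$ and $a_1$ be the values of
$\alpha_j(x)$ when coordinate $v_{j+1}$ is set to $0$ and to $1$. Both are determined by
$\mathcal G_{j+1}$. Given $\mathcal G_{j+1}$, the value $\alpha_j(x)$ is $a_0$ or $a_1$ with
equal probability, and $\alpha_{j+1}(x)=(a_0+a_1)/2$.

Let $I_j=1$ if $c_{v_{j+1}}=c_u$ and $a_1\le a_0/4$, and let $I_j=0$ otherwise. Every hit has
$I_j=1$. The function $(1+r)/\sqrt{2(1+r^2)}$ increases on $[0,1]$, and at $r=1/2$ it equals
$\kappa:=3/\sqrt{10}<e^{-1/20}$. So $I_j=1$ implies
$(\sqrt{a_0}+\sqrt{a_1})/2\le\kappa\sqrt{(a_0+a_1)/2}$. Using the concavity of the square root
when $I_j=0$, we obtain for every $j$
\[
\E\bigl[\kappa^{-I_j}\sqrt{\alpha_j(x)}\bigm|\mathcal G_{j+1}\bigr]\le\sqrt{\alpha_{j+1}(x)} .
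\]
All of $I_j,\dots,I_{t-1}$ are determined by $\mathcal G_{j+1}$. We may therefore apply this
inequality for $j=0,1,\dots,t-1$ in turn, which gives
$\E\bigl[\kappa^{-\sum_j I_j}\,\mathbf 1\{x\in R\}\bigr]\le\E\sqrt{\alpha_t(x)}\le1$. Hence
\begin{equation}\label{eq:three}
\Pr(x\in R\text{ and }Z>t/2400)\le\kappa^{t/2400}\le e^{-\gamma t}.
\end{equation}
The lemma follows from~\eqref{eq:one}, \eqref{eq:two}, and~\eqref{eq:three}.
\end{proof}

We will take a union bound over exponentially many scripts, so we need an exponentially small
bound on the probability that many nodes are fragile. Let $\eta=e^{-\gamma tN/1600}$. Call a
pair $(c,T)$ \emph{good} if each color class has at least $0.45N$ nodes and
\[
\Pr(\text{more than $N/50$ nodes are fragile}\mid c,T)\le\eta .
\]

\begin{lemma}\label{lem:good}
The pair $(c,T)$ is good with probability at least $0.98$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local} and~\eqref{eq:views}, a given node is fragile with probability at most
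$4\cdot2^{200\eps\sqrt\Lambda}e^{-\gamma t}$. Since $t\ge\sqrt\Lambda/200$, this is at most
$e^{-\gamma t/2}$ for small $\eps$ and large $\Lambda_0$.

Call $u$ \emph{exceptional} for $(c,T)$ if $\Pr(u\text{ is fragile}\mid c,T)>e^{-\gamma t/4}$.
By Markov's inequality, each node is exceptional with probability at most $e^{-\gamma t/4}$. So
more than $N/100$ nodes are exceptional with probability at most $100e^{-\gamma t/4}\le0.01$.
Since $N\ge\sqrt{\Lambda_0}$, some color class has fewer than $0.45N$ nodes with probability at
most $0.01$. Fix a pair $(c,T)$ for which neither of these two events occurs.

If more than $N/50$ nodes are fragile, then some $\lceil N/100\rceil$ non-exceptional nodes are
all fragile. Given $(c,T)$, the edges are independent, and each of them appears in two rows. By
Theorem~\ref{thm:finner}, a fixed set of this kind is entirely fragile with probability at most
$e^{-\gamma tN/800}$. There are at most $2^N$ such sets, and $2^Ne^{-\gamma tN/800}\le\eta$ when
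$\Lambda_0$, and hence $t$, is large.
\end{proof}

Now fix a good pair $(c,T)$ and a script $\sigma$. Let $\mathcal P$ be the set of pairs in
$U\setminus T$ whose colors differ, so that $|\mathcal P|\ge(0.44N)^2>0.19N^2$. Let $q_j$ be the
probability, given $(c,T)$, that the transcript $\pi$ of the $\sigma$-run satisfies
\begin{equation}\label{eq:type}
|\pi|\le M\qquad\text{and}\qquad|(X\cap\mathcal P)\setminus Y(\pi)|=j .
\end{equation}

\begin{lemma}\label{lem:switch}
Let $J=\lfloor\Lambda/5120\rfloor$. Then $q_j\le2\eta+2^{j-J}$ for $0\le j\le J$.
\end{lemma}
\begin{proof}
Split the edge indicators into two independent parts. The part $y$ belongs to the pairs of equal
color with exactly one endpoint in $T$, and the part $z$ belongs to all other pairs. Note that
$z$ determines $X$. Let $W(z,\pi)$ be the probability that the second part equals $z$ and the
$\sigma$-run has transcript $\pi$. We say that $(z,\pi)$ has \emph{type $j$} if it
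satisfies~\eqref{eq:type}. Thus $q_j$ is the total weight $W$ of the pairs of type $j$.

The bits of $y$ are uniform, and each of them appears in the row of exactly one node outside
$T$. The bits in the row of $u$ are its coordinates $S_u$. So (S1) gives
\begin{equation}\label{eq:product}
W(z,\pi)=\chi(\pi)\,\Pr(z)\prod_{u\in U\setminus T}\alpha_{R_u}^{S_u}(x_u),
\qquad R_u=R(u,c_u,\pi_u).
\end{equation}
Here $\chi(\pi)\in\{0,1\}$ indicates that $T$ sends $\sigma$ in $\pi$ and that the inputs of the
auxiliary nodes are consistent with their views. It does not depend on $z$. Each factor in the
product depends only on $\pi$ and on the coordinates of $x_u$ that belong to $z$.

Call $(z,\pi)$ \emph{regular} if there is a $y$ such that the input $(y,z)$ produces $\pi$ in
the $\sigma$-run and has at most $N/50$ fragile nodes. Since $(c,T)$ is good, the pairs that are
not regular have total weight at most $\eta$.

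Let $(z,\pi)$ be regular and of type $j<J$, and fix such a $y$. Remove from $\mathcal P$
\begin{itemize}
\item the pairs in $Y(\pi)$, of which there are at most $0.01N^2$;
\item the $j\le0.01N^2$ other pairs that belong to $X$;
\item the pairs with an endpoint that is fragile or whose view is not short, of which there are
at most $0.03N^2$;
\item the remaining pairs $\{u,v\}$ in which $v$ is blocked for $(u,R_u)$ or $u$ is blocked for
$(v,R_v)$.
\end{itemize}
In the last item, each endpoint $u$ has a short view, satisfies $x_u\in R_u$, and is not
fragile. It therefore accounts for fewer than $N/100$ blocked nodes, and the item removes at
most $0.01N^2$ pairs. More than $N^2/10$ pairs remain.

Let $e=\{u,v\}$ be one of them, and let $z+e$ be $z$ with the edge $e$ added. The transcript,
and hence $Y(\pi)$, is unchanged in the pair $(z+e,\pi)$, so this pair has type $j+1$.
In~\eqref{eq:product}, the factor $\Pr(z)$ is multiplied by $\rho/(1-\rho)$. The factors of $u$
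and $v$ are each multiplied by at least $1/16$, and no other factor changes. Hence
\[
W(z+e,\pi)\ge\frac{\rho}{256}\,W(z,\pi).
\]
A pair of type $j+1$ arises in this way at most $j+1$ times, because $e$ must be one of its
$j+1$ edges in $(X\cap\mathcal P)\setminus Y(\pi)$. Summing over all regular pairs of type $j$
and all choices of $e$, we get
\[
(j+1)\,q_{j+1}\ \ge\ \frac{N^2}{10}\cdot\frac{\rho}{256}\,(q_j-\eta)
=\frac{\Lambda}{2560}\,(q_j-\eta).
\]
Since $j+1\le\Lambda/5120$, it follows that $q_j\le\eta+q_{j+1}/2$. The lemma follows by
downward induction from $q_J\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The set $T$ is independent of the real execution. So, given a real transcript with $|\pi|\le M$,
the nodes of $T$ send at most $tM/N$ messages in expectation. They send more than $100tM/N$
messages with probability at most $0.01$. For each $T$, the number of scripts with at most
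$100tM/N$ records is at most $2^{100\eps t\sqrt\Lambda}\le2^{\eps\Lambda}$.

Suppose that the event in the theorem occurs, that $(c,T)$ is good, and that $T$ sends at most
$100tM/N$ messages. By (S2), the run of one of these scripts satisfies~\eqref{eq:type} for some
$j\le\eps\Lambda$. We may assume $\eps\Lambda\le J$. By Lemmas~\ref{lem:good}
and~\ref{lem:switch}, the event in the theorem therefore has probability at most
\[
0.02+0.01+2^{\eps\Lambda}(\eps\Lambda+1)\bigl(2\eta+2^{\eps\Lambda-J}\bigr).
\]
We have $tN\ge\Lambda/200$, and so $\eta\le e^{-\gamma\Lambda/320000}$. Also
$J\ge\Lambda/5120-1$. For a small enough absolute constant $\eps$, the last term is
$e^{-\Omega(\Lambda)}$. It is at most $0.01$ once $\Lambda_0$ is large.
\end{proof}

\section{Algorithms for Listing Light Edges}

Both algorithms in this section compute in a field $\mathbb K$ of characteristic $2$ with
$n^{10}\le|\mathbb K|<2n^{10}$. Each pair $e$ of nodes has a distinct index
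$\#e\in\{1,\dots,n^2\}$ and a distinct non-zero label $\langle e\rangle\in\mathbb K$.

\subsection{Arbitrary forests}

Run Bor\r{u}vka's algorithm on $F$. For $0\le i\le\lceil\log_2n\rceil$, let $C_i(u)$ be the
component of $u$ after $i$ phases. Let $\theta_i(u)$ be the weight of the lightest edge of $F$
that leaves $C_i(u)$, or $\infty$ if there is none. The next lemma is Lemma 3.4 of~\cite{PS}; we
give a short proof.

\begin{lemma}[Pemmaraju and Sardeshmukh~\cite{PS}]\label{lem:boruvka}
An edge $e=\{u,v\}$ is light if and only if, for some $i$, we have $C_i(u)\ne C_i(v)$ and
$w(e)<\max\{\theta_i(u),\theta_i(v)\}$.
\end{lemma}
\begin{proof}
If $C_i(u)\ne C_i(v)$, then a path from $u$ to $v$ in $F$ must leave both components. So
$w_F(u,v)\ge\max\{\theta_i(u),\theta_i(v)\}$, which proves one direction.

Conversely, let $e$ be light. If $u$ and $v$ lie in different trees, the last index $i$ works.
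Otherwise, let $f$ be the heaviest edge on the path between them. In some phase, $f$ is the
lightest forest edge leaving a component $C$. Say that $C$ contains the endpoint of $f$ nearer
to $u$. The path edges between this endpoint and $u$ are lighter than $f$, so none of them
leaves $C$, and $u\in C$. Since $C$ is a subtree that avoids $f$, we have $v\notin C$. Finally,
$w(e)<w(f)$.
\end{proof}

Choose an independent uniform $r_{i,C}\in\mathbb K$ for each $i$ and each component $C$ after
$i$ phases. For an edge $e=\{u,v\}$ define
\[
\phi_u(e)=\sum_{i:\ w(e)<\theta_i(u)}r_{i,C_i(u)},\qquad\phi(e)=\phi_u(e)+\phi_v(e).
\]
The terms with $C_i(u)=C_i(v)$ cancel. By Lemma~\ref{lem:boruvka}, $\phi(e)$ is zero if $e$ is
not light and is uniform in $\mathbb K$ if $e$ is light. So, except with probability $n^{-8}$,
the support of $\phi$ is the set of light edges.

We use the standard test for vectors with one non-zero entry (see~\cite{CF}). For a uniform
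$\xi\in\mathbb K$, the \emph{fingerprint} of an edge set $S$ is
\[
\sum_{e\in S}\phi(e)\cdot\bigl(1,\langle e\rangle,\xi^{\#e}\bigr).
\]
It is a sum of \emph{shares}, where node $u$ computes its share from the values $\phi_u(e)$. A
fingerprint \emph{decodes to $e$} if it is a non-zero multiple of
$(1,\langle e\rangle,\xi^{\#e})$. If $S$ contains no edge of the support, its fingerprint is
zero. If $S$ contains exactly one, the fingerprint decodes to that edge. If $S$ contains several,
the first two coordinates determine the only possible candidate, and decoding requires $\xi$ to
be a root of a non-zero polynomial of degree at most $n^2$. This has probability at most
$n^{-8}$.

Let $d$ be the least power of two with $d^2\ge L$, and let $g=\lceil20\ln n\rceil$. If $8dg>n$,
then all nodes can download $F$ with $O(n^2)=O(n\sqrt L\log n)$ messages. Otherwise we run
Algorithm~\ref{alg:list}.

\begin{algorithm}[ht]
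\caption{\textsc{List-Light-Edges}}\label{alg:list}
\begin{algorithmic}[1]
\State For each $i$, a separate node downloads $F$, draws the values $r_{i,C}$, and sends
$r_{i,C_i(u)}$ and $\theta_i(u)$ to every node $u$.
\State Each of $dg$ separate nodes draws its own $\xi$ and its own pairwise independent sampler
that selects pairs with probability $1/(2d^2)$. It sends both to all nodes and collects their
shares of the fingerprint of the selected edges. If the fingerprint decodes to an edge, it
\emph{marks} both endpoints.
\State Each marked node downloads $F$ and tells each neighbor whether their common edge is
light. These edges take no further part.
\State For each of $g$ parallel repetitions, node $1$ sends to all nodes a fresh $\xi$ and a
fresh $4$-wise independent function $h:V\to\mathbb Z_{8d}$. The \emph{cell} $\{a,b\}$ consists
of the remaining edges $\{u,v\}$ with $\{h(u),h(v)\}=\{a,b\}$.
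\State Assign a separate collector node to each repetition and each residue modulo $8d$. For
each $b$, node $u$ sends its share for the cell $\{h(u),b\}$ to the collector for $h(u)+b$. The
collectors add up the shares of each cell and notify the endpoints of every decoded edge.
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering\small
\caption{Cost of the steps of Algorithm~\ref{alg:list}}\label{tab:list}
\begin{tabular}{llll}
\hline
\textbf{Step}&\textbf{Rounds}&\textbf{Messages}&\textbf{Reason}\\\hline
1&$O(1)$&$O(n\log n)$&$O(\log n)$ downloads\\
2&$O(1)$&$O(ndg)$&samplers and shares have $O(\log n)$ bits\\
3&$O(1)$&$O(ndg)$&at most $2dg$ nodes are marked\\
4&$O(1)$&$O(ng)$&$O(g)$ messages go to all nodes\\
5&$O(1)$&$O(ndg)$&a node meets only one cell of each collector\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:list}
W.h.p., Algorithm~\ref{alg:list} reports exactly the light edges.
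\end{lemma}
\begin{proof}
There are fewer than $n^3$ fingerprints. So, except with probability $O(n^{-5})$, the support of
$\phi$ is correct and no fingerprint decodes wrongly.

In Step 2, pairwise independence shows that a given light edge is the only light edge selected
by a given sampler with probability at least
$\frac1{2d^2}\bigl(1-\frac{L}{2d^2}\bigr)\ge\frac1{4d^2}$. These events are disjoint for
different edges. A node with at least $d$ light edges is therefore marked by each sampler with
probability at least $1/(4d)$, and it stays unmarked with probability at most
$e^{-g/4}\le n^{-5}$. Assume that all such nodes are marked.

Let $e$ be a light edge that remains after Step 3. Fewer than $2d$ other light edges share an
endpoint with $e$, and each of them falls into the cell of $e$ with probability $1/(8d)$. Each
of the at most $d^2$ light edges disjoint from $e$ does so with probability at most $2/(8d)^2$.
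So in each repetition, $e$ is the only light edge in its cell with probability at least
$1-1/4-1/32>1/2$. It is missed in all repetitions with probability at most $2^{-g}\le n^{-5}$.
A union bound completes the proof.
\end{proof}

Nothing above requires $F$ to be a subgraph of $G$. A node that knows a partition of $V$ can
take $F$ to consist of one star on each part, with distinct weights below all weights of $G$.
The light edges are then the edges that cross the partition. Lemma~\ref{lem:list} and
Table~\ref{tab:list} give the following result.

\begin{theorem}\label{thm:upper}
For every $L\ge1$, the listing problem can be solved w.h.p.\ in $O(1)$ rounds with
$O(n\sqrt L\log n)$ messages. The same bounds hold for listing the at most $L$ edges that cross
a partition known to one node.
\end{theorem}

\subsection{Sampled forests}

Let $H$ contain each edge of $G$ independently with probability $p$, and let $F$ be the minimum
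spanning forest of $H$. For a threshold $x$, let $K_x(u)$ be the component of $u$ formed by the
edges of $F$ lighter than $x$. Using $H$ in place of $F$ gives the same sets, and any two of
these sets are nested or disjoint. The \emph{level} of a light edge $e=\{u,v\}$ is
\[
\bigl\lfloor\log_2\min\{|K_{w(e)}(u)|,\,|K_{w(e)}(v)|\}\bigr\rfloor .
\]
An \emph{$i$-block} is a set that is maximal among the sets $K_x(u)$ with fewer than $2^{i+1}$
nodes. The $i$-blocks partition $V$. For a block $B$, let $\theta_B$ be the weight of the
lightest edge of $F$ leaving $B$, or $\infty$ if there is none. Then $B=K_{\theta_B}(u)$ for all
$u\in B$. Let $E_B$ be the set of edges of $G$ that leave $B$ and are lighter than $\theta_B$.

\begin{lemma}\label{lem:blocks}
For an $i$-block $B$, all edges of $E_B$ are light and have level at most $i$. Every light edge
of level $i$ belongs to $E_B$ for some $i$-block $B$. W.h.p., for all $i$ and all $i$-blocks
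$B$, at most $s=\lceil4\ln n/p\rceil$ edges of $E_B$ have level exactly $i$.
\end{lemma}
\begin{proof}
Let $e=\{u,v\}\in E_B$ with $u\in B$. Then $w(e)<\theta_B\le w_F(u,v)$ and
$K_{w(e)}(u)\subseteq B$. This gives the first claim.

Next let $e=\{u,v\}$ be light and of level $i$, with $|K_{w(e)}(u)|\le|K_{w(e)}(v)|$. Let $B$ be
the $i$-block that contains $K_{w(e)}(u)$. If $v\in B$, then $B$ contains two disjoint sets of
size at least $2^i$, which is impossible. If $\theta_B<w(e)$, then $K_{w(e)}(u)$ properly
contains $B$, which is also impossible. Since $e\notin F$, we have $\theta_B\ne w(e)$. So
$e\in E_B$.

For the last claim, expose the sample in increasing order of weight. For a node $u$, call an
edge a \emph{$(u,i)$-trial} if, just before it is exposed, the component of $u$ has size in
$[2^i,2^{i+1})$ and the edge joins it to another component of size at least $2^i$. Each trial is
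sampled with probability $p$, independently of the past, and no $(u,i)$-trial can follow a
sampled one. So there are more than $s$ of them with probability at most
$(1-p)^s\le n^{-4}$. W.h.p., this happens for no pair $(u,i)$.

Inside an $i$-block $B$, the sets $K_x(\cdot)$ of size at least $2^i$ pairwise intersect, and so
they form a chain. If the chain is empty, $E_B$ has no edge of level $i$. Otherwise, take a node
$u$ in its smallest set. Every edge of level $i$ in $E_B$ is then a $(u,i)$-trial.
\end{proof}

\begin{theorem}\label{thm:sampled}
If $F$ is the minimum spanning forest of an independent sample with known rate $p$, then w.h.p.\
the light edges can be listed in $O(\log n)$ rounds with $O(n\log^2n/p)$ messages.
\end{theorem}
\begin{proof}
If $2s>n$, all nodes download $F$. Otherwise nodes $1,\dots,2s$ download $F$, and we process the
levels $i=0,1,\dots,\lfloor\log_2n\rfloor$ in order. When level $i$ begins, the light edges of
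lower levels are known to their endpoints and have been deleted.

Node $1$ tells each node the threshold $\theta_B$ of its $i$-block $B$. For each $j\le2s$, the
node sends to node $j$ the sum of $\langle e\rangle^j$ over its remaining edges lighter than
$\theta_B$. Node $j$ adds up the values from each block and sends the total to the smallest node
of that block. Edges inside the block cancel. So this node receives the first $2s$ power sums of
the labels of the level-$i$ edges in $E_B$.

By Lemma~\ref{lem:blocks} there are at most $s$ such edges. The power sums determine them,
because any $2s$ vectors $(a,a^2,\dots,a^{2s})$ with distinct non-zero $a$ are linearly
independent. The $j$th edge is sent through node $j$ to its endpoint in $B$, which informs the
other endpoint. Each level takes $O(1)$ rounds and $O(ns)$ messages.
\end{proof}

\end{document}
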